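\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}

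\title{The Price of Action-Conditional Safety on Arbitrary Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-averse decision is action-conditionally safe if its utility certificate holds with probability $1-\alpha$ given the action taken. \citet{zhu2026} introduced this requirement for finitely many actions and left continuous and combinatorial action spaces open. We determine how much utility an exact, distribution-free guarantee costs on a general action space. (i) Up to one logarithmic factor, the worst-case loss is governed by a \emph{conflict number}: the largest number of situations no two of which can share a good action. The loss vanishes with the sample size if and only if this number is finite at every scale. For Lipschitz utilities in dimension $d$ the loss is of order $(\alpha n)^{-1/(d+2)}$. (ii) Validity itself needs no complexity control. A parameter-free procedure turns any marginally safe policy into an exactly action-conditionally safe one, and with $1/\alpha^2$ calibration points it keeps at least half of the policy's value, whatever the action space. (iii) The factor one half cannot be improved.
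\end{abstract}

\section{Introduction}\label{sec:intro}

Many consequential decisions are not picked from a short list. A clinician sets a dose, a seller posts a price, and a laboratory assembles a panel of tests. When a predictive model proposes such a decision, the person acting on it wants an assurance about that decision. An average over all the other decisions the model might have proposed is of little help. Yet the proposed dose or panel may never have appeared in the calibration data.

\citet{kiyani2025} model a risk-averse agent who observes a feature $X$, chooses an action $A\in\cA$, and announces a certificate $\nu$ for the utility $u(A,Y)$ that the unseen label $Y$ will produce. They maximize $\E[\nu]$ under the \emph{marginal} constraint
\begin{equation}\label{eq:marginal}
\PP\bigl(u(A,Y)\ge\nu\bigr)\ge1-\alpha .
\end{equation}
\citet{zhu2026} point out that \eqref{eq:marginal} lets reliable actions hide unreliable ones. They propose the \emph{action-conditional} constraint
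\begin{equation}\label{eq:conditional}
\PP\bigl(u(A,Y)\ge\nu\mid A\bigr)\ge1-\alpha\qquad\text{almost surely}.
\end{equation}
Their method calibrates one multiplier per action, so it needs $\cA$ to be finite. For larger spaces they suggest discretizing the actions, or restricting the multipliers to a function class of controlled complexity.

There is reason to expect a negative answer for large spaces. A continuous action can reveal $X$, and distribution-free coverage conditional on $X$ is essentially impossible \citep{vovk2012,lei2014,barber2021}. But the agent \emph{chooses} the variable on which \eqref{eq:conditional} conditions. We show how much this freedom is worth.

\textbf{On the decision making side.} We introduce the conflict number $W(\eps)$ of a utility function. Let $\eps_n$ be the scale at which $W(\eps)$ crosses $\alpha n\eps^2$. Theorem~\ref{thm:main} shows that the worst-case utility $R_n$ lost by requiring \eqref{eq:conditional} for all exchangeable data, with $n$ calibration points, satisfies
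\[
\eps_n/18\ \le\ R_n\ \le\ (5+\log_2 n)\,\eps_n .
\]
The lower bound allows outcomes to carry an additive offset (Assumption~\ref{ass:offset}), and it applies to every algorithm. A logarithmic gap is sometimes present, and it disappears for Lipschitz utilities. The conflict number differs from the usual complexity measures. It can be infinite for a utility class of VC dimension one, and it can equal one for a class with infinite VC dimension and infinite covering numbers. In particular, adding actions can remove the loss.

\textbf{On the conformal prediction side.} We give a calibration method, \emph{replay}, that satisfies \eqref{eq:conditional} exactly on every action space (Theorem~\ref{thm:valid}). It corrects an action that has failed too often by sometimes playing that action without a certificate. Applied to a marginally safe policy, it retains at least a fraction $1/(2-\alpha+\frac1{\alpha n})$ of the value (Theorem~\ref{thm:half}). No method can guarantee appreciably more than $(1+\alpha)/2$ until $\alpha n$ is comparable to the number of actions (Theorem~\ref{thm:barrier}). A preliminary step, \emph{pooling}, makes many data points share an action and attains the upper bound on $R_n$ (Theorem~\ref{thm:pool}).

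\subsection{Related Work}

\paragraph{Risk-averse decisions from prediction sets.} The objective is from \citet{kiyani2025}. The constraint \eqref{eq:conditional} and the question of large action spaces are from \citet{zhu2026}, which is the closest work. We use their formulation but none of their theorems. Other developments treat expected loss \citep{wang2026}, optimized certainty equivalents \citep{farzaneh2026} and counterfactual outcomes \citep{zheng2026}, with guarantees that average over actions. \citet{baghi2026} conditions on one of finitely many input patterns selected by a policy. To our knowledge, neither a dimension-free utility guarantee nor a characterization of the utility loss was known for \eqref{eq:conditional}.

\paragraph{Conditional conformal prediction.} Mondrian conformal prediction gives coverage within categories \citep{vovk2005}. Its extensions cover finite-dimensional classes of shifts \citep{gibbs2025}, selection events \citep{jin2025}, and calibrated point predictions \citep{vanderlaan2024}. \citet{hore2025} obtain exact coverage conditional on a continuous variable, namely a noisy copy of $X$. Replay also randomizes the conditioning variable. It lets the calibration \emph{labels} steer the randomization, and it needs no bandwidth.

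\paragraph{Limits of distribution-free inference.} \citet{gupta2020} show that distribution-free calibration requires discretization. \citet{lee2021} relate inference on a conditional mean to the effective support size of $X$. \citet{tibshirani2026} derive impossibility results from hypothesis testing. Our lower bounds concern utility, and they must handle a conditioning variable that the algorithm selects after seeing the data.

\paragraph{Borrowed ideas.} Comparing leave-one-out quantities with a symmetric one is standard in conformal inference; see \citet{angelopoulos2024}. Offsetting past errors with vacuous outputs is familiar from online conformal prediction \citep{gibbs2021}. Pooling resembles $k$-anonymization \citep{sweeney2002}, and its rule of merging only groups of equal size follows \citet{bentley1980}.

\section{Action-Conditional Decision Making on General Action Spaces}\label{sec:prob}

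Fix $\alpha\in(0,1/2]$. The spaces $\cX$, $\cY$ and $\cA$ of features, labels and actions are standard Borel, and $\cX$ is infinite. The utility $u:\cA\times\cY\to[0,1]$ is measurable. To make selections measurable, we assume that there is a countable $\cA_0\subseteq\cA$ such that every $u(a,\cdot)$ is a pointwise limit of a sequence of functions $u(b,\cdot)$ with $b\in\cA_0$. This holds if $\cA$ is countable, or if $\cA$ is a separable metric space and $u$ is continuous in $a$.

A \emph{policy} $\pi$ maps $x$ to a possibly random pair $(A,\nu)\in\cA\times[0,1]$. The certificate \emph{fails} if $u(A,Y)<\nu$. The certificate $\nu=0$ never fails, and we call it \emph{withheld}. For a distribution $P$ of $(X,Y)$, write $\val_P(\pi)=\E[\nu]$. The problem AC-DPO of \citet{zhu2026}, with randomized policies allowed, is
\begin{equation}\label{eq:opt}
\boxed{
\begin{aligned}
\OPT(P)=\sup_{\pi}\quad&\val_P(\pi)\\
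\text{s.t.}\quad&\PP\bigl(u(A,Y)\ge\nu\mid A\bigr)\ge1-\alpha\quad\text{almost surely}.
\end{aligned}}
\end{equation}

\subsection{Distribution-Free Procedures and Their Price}

Let $Z_i=(X_i,Y_i)$. A \emph{procedure} maps calibration points $Z_1,\dots,Z_n$ and a test feature $X_{n+1}$ to a possibly random pair $(A,\nu)$. It is \emph{valid} if, whenever $Z_1,\dots,Z_{n+1}$ are exchangeable,
\begin{equation}\label{eq:valid}
\PP\bigl(u(A,Y_{n+1})<\nu,\ A\in S\bigr)\le\alpha\,\PP(A\in S)\qquad\text{for all measurable }S\subseteq\cA .
\end{equation}
This is equivalent to \eqref{eq:conditional}. Let $V_n(P)$ be the supremum of $\E[\nu]$ over valid procedures when the data are i.i.d.\ from $P$. Averaging a valid procedure over the calibration data gives a feasible policy, so $V_n(P)\le\OPT(P)$. The \emph{price of action-conditional safety} is
\begin{equation}\label{eq:price}
\boxed{R_n=\sup_P\ \bigl\{\OPT(P)-V_n(P)\bigr\}.}
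\end{equation}
The procedures competing in $V_n(P)$ may be built from a perfect model of $P$, but they must remain valid if the model is wrong. Thus $R_n$ separates the cost of the guarantee from the cost of training the model. Theorem~\ref{thm:pool} accounts for model error as well.

The pair $(A,\nu)$ defines the prediction set $\{y:u(A,y)\ge\nu\}$, and \eqref{eq:valid} says that this set has coverage $1-\alpha$ given $A$. As in AC-DPO, we do not require $A$ to be the max-min action for the set. Our lower bounds cover max-min procedures as a special case.

\section{Characterizing the Price through Conflicts}\label{sec:char}

In this section we express $R_n$ through a property of the utility alone. The proof is in Appendix~\ref{app:main}.

A \emph{demand} is a pair $(a,\mu)$, where $a\in\cA$ and $\mu$ is a distribution on $\cY$. It describes a population whose labels follow $\mu$ and for which we would like to play $a$. If we play $b$ instead, we can compensate by lowering the certificate or by accepting more failures. This suggests the substitution cost
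\begin{equation}\label{eq:cost}
\cost(b\mid a,\mu)=\inf_{\delta\ge0}\Bigl\{\delta+\frac1\alpha\,\mu\bigl(y:u(b,y)<u(a,y)-\delta\bigr)\Bigr\}.
\end{equation}
We say that $b$ \emph{$\eps$-serves} $(a,\mu)$ if $\cost(b\mid a,\mu)<\eps$. When $\mu$ is the point mass at $y$, the cost is $(u(a,y)-u(b,y))_+$.

\begin{definition}[Conflict Number]\label{def:W}
Two demands \emph{$\eps$-conflict} if no action $\eps$-serves both. The conflict number $W(\eps)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of families of pairwise $\eps$-conflicting demands. The \emph{critical scale} is
\[
\eps_n=\sup\bigl\{\eps\in(0,1]:W(\eps)\ge\alpha n\eps^2\bigr\}.
\]
\end{definition}

The function $W$ is nonincreasing. Since $W\ge1$, we have $\eps_n\ge\min\{1,(\alpha n)^{-1/2}\}$.

For the lower bound, the label must be able to include a gain or loss that does not depend on the action. Write $[t]_0^1$ for $t$ clipped to $[0,1]$.

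\begin{assumption}[Offsets]\label{ass:offset}
There is a measurable map $(y,c)\mapsto y\oplus c$ from $\cY\times[-1,1]$ to $\cY$ such that $u(a,y\oplus c)=[u(a,y)+c]_0^1$ for all $a$.
\end{assumption}

Every utility can be extended to satisfy this assumption without changing $W$. Take labels $(y,g)$, where $g:[0,1]\to[0,1]$ is nondecreasing and $1$-Lipschitz, and set $u(a,(y,g))=g(u(a,y))$. Applying $g$ cannot increase $(u(a,y)-u(b,y))_+$, so $W$ does not grow. The identity map is allowed, so $W$ does not shrink.

\begin{theorem}[The Price of Action-Conditional Safety]\label{thm:main}
For every utility and every $n\ge1$,
\[
R_n\le\eps_n\Bigl(5+\log_2\frac1{\alpha\eps_n^2}\Bigr).
\]
Under Assumption~\ref{ass:offset},
\[
R_n\ge\frac{\eps_n}{18}.
\]
If procedures are only required to satisfy \eqref{eq:valid} for i.i.d.\ data, the lower bound holds with $18$ replaced by $80+16\ln n$.
\end{theorem}

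If $W(\eps)=\infty$ for some $\eps\le1$, then $\eps_n\ge\eps$ for all $n$. Otherwise $\eps_n\to0$. This gives the following criterion.

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{ass:offset}, $R_n\to0$ if and only if $W(\eps)<\infty$ for every $\eps>0$.
\end{corollary}

Roughly, a loss of $\eps$ takes $W(\eps)/(\alpha\eps^2)$ calibration points. Calibrating an action requires many points to share it, yet the definition of $W$ mentions only \emph{pairs}. The reason is that a compromise between two demands is again a demand. A group of size $2^L$ can therefore be assembled in $L$ rounds of pairing, at cost $\eps$ per round. This is where the logarithm comes from, and Proposition~\ref{prop:log} shows that it cannot be removed.

\section{Action-Conditional Calibration by Replay and Pooling}\label{sec:algo}

We now construct the procedures. The proofs are in Appendix~\ref{app:algo}.

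\subsection{Replay}

Suppose that each point $i\le n+1$ has received a \emph{proposal} $(b_i,v_i)\in\cA\times[0,1]$. The proposals are \emph{symmetric} if they are computed from $X_1,\dots,X_{n+1}$ and independent randomness, in such a way that permuting the features permutes the proposals in distribution. Applying a fixed policy to each feature is the simplest example.

\begin{algorithm}[h]
\caption{Replay}\label{alg:replay}
\KwIn{Level $\alpha$, proposals $(b_i,v_i)_{i\le n+1}$, calibration labels $(Y_i)_{i\le n}$}
Record the failures $m_i=\one\{u(b_i,Y_i)<v_i\}$ for $i\le n$\;
Compute the excess $e(a)=\bigl(\sum_{i\le n:\,b_i=a}(m_i-\alpha)\bigr)_+$ of each action, and $T=\sum_ae(a)$\;
\KwOut{
\[
(A,\nu)=
\begin{cases}
(b_{n+1},v_{n+1})&\text{with probability }\dfrac{\alpha n}{\alpha n+T+1},\\[8pt]
(a,0)&\text{with probability }\dfrac{e(a)}{\alpha n+T},\text{ for each }a\in\{b_1,\dots,b_n\},\\[8pt]
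(b_{n+1},0)&\text{with the remaining probability.}
\end{cases}
\]}
\end{algorithm}

To see why this can work, suppose that all proposed actions are distinct. A failure at the test point is then the only use of its action, and nothing in the sample offsets it. By exchangeability, however, the same point could equally have been any of the $n$ calibration points. In each of those positions it causes its action to be replayed with a certificate that cannot fail. The replay probabilities are chosen so that the two effects balance.

\begin{theorem}[Finite-Sample Validity on Any Action Space]\label{thm:valid}
With symmetric proposals, Algorithm~\ref{alg:replay} is valid.
\end{theorem}

\begin{theorem}[Dimension-Free Utility]\label{thm:half}
Let the data be i.i.d.\ from $P$. Let $\pi$ be a policy with marginal failure probability at most $\beta$ under $P$, and draw the proposals independently from $\pi(\cdot\mid X_i)$. Then Algorithm~\ref{alg:replay} satisfies
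\[
\E[\nu]\ge\frac{\val_P(\pi)}{1+(1-\alpha)\beta/\alpha+1/(\alpha n)} .
\]
In particular, if $\beta\le\alpha$ and $n\ge1/\alpha^2$, then $\E[\nu]\ge\frac12\val_P(\pi)$.
\end{theorem}

The benchmark here is any \emph{marginally} safe policy, so it is at least as demanding as $\OPT(P)$. A policy with spare reliability loses much less than half. For $\alpha=0.05$, $\beta=0.005$ and $n=10^4$, more than $91\%$ of the value is retained. For a policy that uses its whole error budget, the factor is essentially the best possible.

\begin{theorem}[One Half Is Optimal]\label{thm:barrier}
Suppose there are distinct actions $a_1,\dots,a_K$ and labels $y_0,\dots,y_K$ with $u(\cdot,y_0)\equiv0$ and $u(a,y_j)=\one\{a=a_j\}$ for $j\ge1$. Then there is a distribution $P$ with $\OPT(P)=1$ such that, for every $n$,
\[
V_n(P)\le\frac{1+\alpha}2+\frac{\alpha n}{2K}.
\]
\end{theorem}

The limiting constants $1/(2-\alpha)$ and $(1+\alpha)/2$ differ by at most $\alpha/4$. Hence $1/2$ is the largest fraction that can be guaranteed for all levels and all action spaces.

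\begin{remark}[Other Risks]
The proof of Theorem~\ref{thm:valid} uses only that $m_i\in[0,1]$ and that a withheld certificate has zero loss. It therefore bounds the action-conditional mean of any such loss. For example, fix $\rho>0$, use the loss $(\nu+\rho-u)_+/(1+\rho)$ at level $\alpha\rho/(1+\rho)$, and withhold by announcing $\nu=-\rho$. Then $\E[(\nu-u+\rho)_+\mid A]\le\alpha\rho$. The formula $\mathrm{CVaR}_\alpha(D)=\inf_c\{c+\E(D-c)_+/\alpha\}$ of \citet{rockafellar2002}, with $c=-\rho$, gives $\mathrm{CVaR}_\alpha(\nu-u(A,Y_{n+1})\mid A)\le0$.
\end{remark}

\subsection{Pooling}

Replay is cheap when many points share each action, because successes then cancel failures inside $e(a)$. Pooling creates such groups without looking at any label.

It takes a policy $\pi$ and a model $\mu_a$ for the distribution of $Y$ given that $\pi$ chooses $a$. It maintains a partition of $\{1,\dots,n+1\}$ into clusters. The points of a cluster $C$ share an action $b_C$. If $a_i$ denotes the action that $\pi$ originally chose for point $i$, the demand of the cluster is
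\[
(b_C,\mu_C),\qquad\mu_C=\frac1{|C|}\sum_{i\in C}\mu_{a_i}.
\]

\begin{algorithm}[h]
\caption{Pooling}\label{alg:pool}
\KwIn{Policy $\pi$, model $(\mu_a)$, tolerance $\eps\in(0,1]$, features $(X_i)_{i\le n+1}$}
Put the points in a uniformly random order, and draw $(a_i,\nu_i)\sim\pi(\cdot\mid X_i)$ independently\;
Start from singleton clusters with $b_i=a_i$ and $\delta_i=0$, and set $L=\lceil\log_2(1/(\alpha\eps^2))\rceil$\;
\For{$\ell=0,\dots,L-1$}{
\While{some action $b$ $\eps$-serves the demands of two clusters of size $2^\ell$}{
For each of the two clusters $C$, choose $\delta_C\ge0$ with
$\delta_C+\alpha^{-1}\mu_C\bigl(u(b,\cdot)<u(b_C,\cdot)-\delta_C\bigr)<\eps$\;
For each point $i$ of each such $C$, set $\delta_i\gets\delta_i+\delta_C$ and $b_i\gets b$\;
Merge the two clusters\;
}}
\KwOut{Proposals $(b_i,v_i)$ with $v_i=(\nu_i-\delta_i)_+$}
\end{algorithm}

All choices are made by fixed rules applied to the randomly ordered points, so the proposals are symmetric. To measure model error, let $(X,Y)\sim P$ and $(A,\nu)\sim\pi(\cdot\mid X)$, and define
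\[
\Delta=\E\Bigl[\bigl(\PP(u(A,Y)<\nu\mid A)-\alpha\bigr)_+\Bigr]+\E\bigl[\mathrm{TV}(\mu_A,P_{Y\mid A})\bigr].
\]
This is zero if $\pi$ is feasible for \eqref{eq:opt} and the model is correct.

\begin{theorem}[Pooling Followed by Replay]\label{thm:pool}
For any $\pi$, $(\mu_a)$ and $\eps$, Algorithm~\ref{alg:pool} followed by Algorithm~\ref{alg:replay} is valid. If the data are i.i.d.\ from $P$ and $W(\eps)\le\alpha n\eps^2$, then
\[
\E[\nu]\ge\val_P(\pi)-\eps\Bigl(5+\log_2\frac1{\alpha\eps^2}\Bigr)-\frac\Delta\alpha .
\]
\end{theorem}

\begin{remark}[Avoiding Replays]\label{rem:mondrian}
The rate in Theorem~\ref{thm:main} does not depend on playing actions proposed for other points. After pooling, one may always play $b=b_{n+1}$ and issue $v_{n+1}$ with probability $\min\{1,\alpha(n_b+1)/(M_b+1)\}$, withholding otherwise. Here $n_b$ and $M_b$ count the calibration points with proposed action $b$ and their failures. This randomized Mondrian rule satisfies Theorem~\ref{thm:pool} with the middle term doubled.
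\end{remark}

\section{Examples}\label{sec:examples}

We compute the conflict number in several settings. Where needed, the utility is extended to satisfy Assumption~\ref{ass:offset}. The two propositions are proved in Appendix~\ref{app:examples}.

\subsection{Lipschitz Utilities}

Let $\cA$ be a complete separable metric space. Let $\cY$ be the set of $1$-Lipschitz functions $y:\cA\to[0,1]$, and let $u(a,y)=y(a)$. Write $\cN(\eps)$ for the largest size of a subset of $\cA$ with pairwise distances at least $\eps$.

\begin{proposition}[Sharp Rates]\label{prop:lip}
For $\eps\le1$ we have $\cN(2\eps)\le W(\eps)\le\cN(\eps)$. Moreover, $\eps_n/18\le R_n\le4\eps_n$. In particular, for $\alpha n\ge1$ and with universal constants:
\begin{enumerate}
\item For $K$ actions and arbitrary utilities, $R_n\asymp\min\{1,\sqrt{K/(\alpha n)}\}$.
\item For $\cA=[0,1]^d$ with the supremum norm, $R_n\asymp(\alpha n)^{-1/(d+2)}$.
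\item For $\cA=\{0,1\}^d$ with the normalized Hamming distance, $R_n\ge1/144$ whenever $\alpha n\le64e^{d/8}$.
\end{enumerate}
\end{proposition}

The upper bound is attained by discretization. So for Lipschitz utilities, no parameterization of the multipliers can keep the exact guarantee and improve on the worst-case rate of discretization.

\subsection{Beyond Covering Numbers}

\paragraph{Posted prices.} Let $\cA=\cY=[0,1]$ and $u(a,y)=a\one\{a\le y\}$. The functions $u(a,\cdot)$ with $a\ge1/2$ are at pairwise uniform distance at least $1/2$, so there is no finite uniform cover at small scales. Rounding a price down to a multiple of $\eps$ costs less than $\eps$, so $W(\eps)\le\lfloor1/\eps\rfloor+1$. The demand with price $j\eps$ and label $j\eps$, for $1\le j\le1/\eps$, is $\eps$-served only by prices in $((j-1)\eps,j\eps]$. Hence $W(\eps)\ge\lfloor1/\eps\rfloor$, and $\eps_n\asymp(\alpha n)^{-1/3}$ for $\alpha n\ge1$.

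\paragraph{Shortlists.} Let $\cA$ consist of the nonempty finite subsets of $\mathbb N$, let $\cY=\mathbb N$, and let $u(a,y)=\one\{y\in a\}$. This class has infinite VC dimension. The union of two lists serves both demands at zero cost, so $W\equiv1$ and $R_n\to0$. Now allow only lists of length one. The VC dimension drops to one, but Theorem~\ref{thm:barrier} with $K\to\infty$ gives $R_n\ge(1-\alpha)/2$ for every $n$.

Charging for the length of the list shows that the logarithm in Theorem~\ref{thm:main} is needed.

\begin{proposition}[The Logarithm Is Necessary]\label{prop:log}
Let $\gamma\in(0,1/4]$. In the shortlist problem, let $u(a,y)=\one\{y\in a\}(1-\gamma\log_2|a|)_+$. Then for all large $n$,
\[
\eps_n\le2\gamma\qquad\text{and}\qquad R_n\ge\frac\gamma{36}\log_2\frac1\gamma .
\]
\end{proposition}

For fixed $\alpha$, Propositions~\ref{prop:lip} and~\ref{prop:log} show that both ends of the range from $\eps_n$ to $\eps_n\log(1/\eps_n)$ occur.

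\section{Conclusion and Discussion}\label{sec:discussion}

Exact action-conditional safety is available on every action space, and it costs at most about half of the marginally optimal value. Whether the worst-case cost vanishes, and how fast, is determined by pairwise conflicts between demands.

The results also clarify what the guarantee means. As in \citet{zhu2026}, the probability in \eqref{eq:valid} averages over the calibration sample, and we make no claim conditional on that sample. Replay relies on this averaging. A replayed action may be poor for the test case, and the user is warned only by the withheld certificate. Where this is unacceptable, the variant in Remark~\ref{rem:mondrian} keeps the rate of Theorem~\ref{thm:main}, though not the dimension-free bound. Finally, pooling requires finding an action that serves two given demands. This is immediate for shortlists, but it may be computationally hard in other combinatorial problems.

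\appendix

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound follows from Theorem~\ref{thm:pool}, whose proof in Appendix~\ref{app:pool} does not use this subsection. If $\eps_n=1$, the bound is trivial. Otherwise take $\eps\in(\eps_n,1]$, so that $W(\eps)<\alpha n\eps^2$. Given $P$, apply Theorem~\ref{thm:pool} to any feasible $\pi$, with $\mu_a$ the true conditional distribution of $Y$ given $A=a$. Then $\Delta=0$. Take the supremum over $\pi$ and let $\eps\downarrow\eps_n$.

The lower bounds take four steps. We build a hard distribution, show that a good procedure usually serves the test demand, show that doing so forces it to withhold certificates, and finally treat i.i.d.\ validity.

\paragraph{(I) A hard distribution.}
Let $\eps\in(0,1]$, and let $(a_j,\mu_j)$, $j=1,\dots,K$, be demands such that every action $\eps$-serves at most $k$ of them. Let $S_j$ be the set of actions that $\eps$-serve demand $j$. It is measurable, because the infimum in \eqref{eq:cost} can be taken over rational $\delta$.

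Identify $K$ points of $\cX$ with $1,\dots,K$. Draw $X$ uniformly from them, draw $\tilde Y\sim\mu_X$, and draw $M\sim\mathrm{Bernoulli}(\alpha)$ independently. Define $P$ by
\[
Y=\begin{cases}\tilde Y\oplus(-1),&M=1,\\ \tilde Y\oplus\bigl(1-u(a_X,\tilde Y)\bigr),&M=0.\end{cases}
\]
For every action $b$,
\begin{equation}\label{eq:hard}
u(b,Y)=(1-M)\Bigl(1-\bigl(u(a_X,\tilde Y)-u(b,\tilde Y)\bigr)_+\Bigr).
\end{equation}
In particular, $M=1-u(a_X,Y)$ is a function of $(X,Y)$. The policy $(a_X,1)$ is feasible, so $\OPT(P)=1$.

Run a procedure on i.i.d.\ data from $P$. From now on, $X$, $Y$ and $M$ without subscripts refer to the test point. Put
\[
r=\E[1-\nu],\qquad I=\one\{\nu>0\},\qquad r_0=\PP(I=0)\le r .
\]
We use two facts repeatedly. The failure indicator is at least $IM$. Also, $M$ is independent of $(Z_1,\dots,Z_n,X,A,\nu)$.

\paragraph{(II) The action usually serves the test demand.}
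Let
\[
t=\mu_X\bigl(y:u(A,y)<u(a_X,y)-(1-\nu)\bigr).
\]
By \eqref{eq:hard}, the failure probability is $\alpha(1-r_0)+(1-\alpha)\E[t]$. By \eqref{eq:valid} with $S=\cA$, it is at most $\alpha$. Hence $\E[t]/\alpha\le r_0/(1-\alpha)\le2r$. Choosing $\delta=1-\nu$ in \eqref{eq:cost} gives $\E[\cost(A\mid a_X,\mu_X)]\le3r$. Markov's inequality yields
\begin{equation}\label{eq:serve}
\PP(A\notin S_X)\le3r/\eps .
\end{equation}

\paragraph{(III) Serving the test demand forces withholding.}
Let $N_j=|\{i\le n:X_i=j,\ M_i=1\}|$.

\begin{lemma}\label{lem:window}
For every valid procedure and every finite set $H$ of nonnegative integers,
\[
(1-\alpha)\,\PP(A\in S_X,\ N_X\in H)\le k\,|H|\,r_0 .
\]
\end{lemma}

\begin{proof}
Let $\phi(m)=|\{h\in H:h<m\}|$. Then $0\le\phi\le|H|$ and $\phi(m+1)-\phi(m)=\one\{m\in H\}$.

The variable $g_j=\phi(N_j+M\one\{X=j\})$ is a bounded, nonnegative, symmetric function of $Z_1,\dots,Z_{n+1}$. If $\E[g_j]>0$, the distribution with density $g_j/\E[g_j]$ with respect to $P^{n+1}$ is exchangeable. Applying \eqref{eq:valid} to this distribution and the set $S_j$ gives
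\[
\E\bigl[g_j\one\{A\in S_j\}(IM-\alpha)\bigr]\le0 .
\]
This also holds if $\E[g_j]=0$. Define
\[
\lambda=\sum_j\one\{A\in S_j\}\phi(N_j),\qquad J=\one\{A\in S_X,\ N_X\in H\}.
\]
Then $\sum_jg_j\one\{A\in S_j\}=\lambda+MJ$. Since $A$ lies in at most $k$ of the sets,
\[
\lambda+J=\sum_j\one\{A\in S_j\}\phi(N_j+\one\{X=j\})\le k|H| .
\]
Sum the inequalities over $j$ and integrate out $M$, which is independent of $(\lambda,J,I)$:
\begin{align*}
0\ge\E\bigl[(\lambda+MJ)(IM-\alpha)\bigr]
&=\alpha\,\E\bigl[(\lambda+J)(I-\alpha)-(1-\alpha)\lambda\bigr]\\
&=\alpha\,\E\bigl[(1-\alpha)J-(\lambda+J)(1-I)\bigr].
\end{align*}
Therefore $(1-\alpha)\E[J]\le k|H|r_0$.
\end{proof}

Put $\sigma^2=\alpha n/K$. The count $N_X$ is binomial with mean $\sigma^2$ and variance at most $\sigma^2$. Let $H$ consist of the nonnegative integers within $2\sigma$ of $\sigma^2$. Then $|H|\le4\sigma+1$, and $\PP(N_X\in H)\ge3/4$ by Chebyshev's inequality. Lemma~\ref{lem:window}, \eqref{eq:serve} and $\alpha\le1/2$ give
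\[
\frac34-\frac{3r}\eps\le2k(4\sigma+1)r .
\]
This holds for every valid procedure, so
\begin{equation}\label{eq:general}
R_n\ge\frac{3/4}{2k(4\sigma+1)+3/\eps}.
\end{equation}
Now let $\eps<\eps_n$. There are $K=\lceil\alpha n\eps^2\rceil$ pairwise $\eps$-conflicting demands. For them, $k=1$ and $\sigma\le1/\eps$. The denominator in \eqref{eq:general} is at most $13/\eps$, so $R_n\ge3\eps/52\ge\eps/18$. Let $\eps\uparrow\eps_n$.

\paragraph{(IV) Procedures that are valid only for i.i.d.\ data.}
Step (II) used validity only under $P^{n+1}$, so \eqref{eq:serve} still holds. We replace the densities $g_j$ by product densities.

Take $\eps\in[\eps_n/2,\eps_n)$ and $K=\lceil\alpha n\eps^2\rceil$ pairwise $\eps$-conflicting demands. Then the sets $S_j$ are disjoint, $K\le n$, $\sigma\le1/\eps$ and $\eps\ge1/(2\sqrt n)$. Put $q=10+2\ln n$ and $s=\eps/q$. Since $q\le10\sqrt n$, we have $s\ge1/(20n)$.

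Let $Q_j$ have density $1+s(M-\alpha)\one\{X=j\}$ with respect to $P$, and let
\[
\Lambda_j=\prod_{i\le n}\bigl(1+s(M_i-\alpha)\one\{X_i=j\}\bigr).
\]
Apply \eqref{eq:valid} under $Q_j^{n+1}$ with $S=S_j$, and integrate out $M$. With all expectations under $P^{n+1}$,
\begin{align*}
0&\ge\E\bigl[\one\{A\in S_j\}\Lambda_j\bigl(1+s(M-\alpha)\one\{X=j\}\bigr)(IM-\alpha)\bigr]\\
&=\alpha\,\E\bigl[\one\{A\in S_j\}\Lambda_j\bigl(s(1-\alpha)I\one\{X=j\}-(1-I)\bigr)\bigr].
\end{align*}
Summing over $j$ gives
\begin{equation}\label{eq:iid}
\frac s2\,\E\bigl[\Lambda_XI\one\{A\in S_X\}\bigr]\le\E\bigl[(1-I)\max_j\Lambda_j\bigr].
\end{equation}

For $1\le p\le q$ we have $ps\le1$. The bounds $1+x\le e^x\le1+x+x^2$ on $[-1,1]$ give $\E(1+s(M-\alpha))^p\le1+p^2s^2\alpha$. Hence
\[
\E[\Lambda_j^p]\le(1+p^2s^2\alpha/K)^n\le e^{p^2s^2\sigma^2}\le e^{p^2/q^2}.
\]
Since $\E[\Lambda_j]=1$, the case $p=2$ gives $\E(1-\Lambda_j)_+\le\frac12(e^{4/q^2}-1)^{1/2}\le1/8$. The feature $X$ is independent of the $\Lambda_j$, so by \eqref{eq:serve} the expectation on the left of \eqref{eq:iid} is at least
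\[
1-r_0-\frac{3r}\eps-\frac18\ge\frac78-\frac{4r}\eps .
\]
For the right side, use $x\le e+e^{1-q}x^q$ for $x\ge0$ and the case $p=q$. It is at most
\[
er_0+Ke^{2-q}\le er+\frac{e^{-8}}n\le er+\frac s{16}.
\]
Combining these bounds gives $3s/8\le(e+2/q)r\le3r$. Thus $r\ge\eps/(8q)$. Let $\eps\uparrow\eps_n$. \qed

\subsection{Proofs for Section~\ref{sec:algo}}\label{app:algo}

\subsubsection{Proof of Theorem~\ref{thm:valid}}

Define $m_{n+1}=\one\{u(b_{n+1},Y_{n+1})<v_{n+1}\}$. The data are exchangeable and the proposals are symmetric, so the pairs $(b_i,m_i)_{i\le n+1}$ are exchangeable. Fix their values. We prove a deterministic inequality by letting each index play the role of the test point.

\paragraph{(I) A common normalization.}
For an action $a$ and an index $j\le n+1$, let
\[
D(a)=\sum_{i\le n+1:\,b_i=a}(m_i-\alpha),\qquad D_j(a)=\sum_{i\ne j:\,b_i=a}(m_i-\alpha).
\]
Let $T^+=\sum_aD(a)_+$ and $T_j=\sum_aD_j(a)_+$. Each term of $D(a)$ appears in exactly $n$ of the sums $D_j(a)$, so
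\begin{equation}\label{eq:loo}
\sum_jD_j(a)_+\ge\sum_jD_j(a)=nD(a).
\end{equation}
Restoring index $j$ changes one of the sums by $m_j-\alpha\in[-\alpha,1-\alpha]$. Hence $-\alpha\le T^+-T_j\le1-\alpha$. With $\theta=\alpha n/(\alpha n+T^++\alpha)$, it follows that
\begin{equation}\label{eq:sandwich}
\frac{\alpha n}{\alpha n+T_j+1}\le\theta\le\frac{\alpha n}{\alpha n+T_j}\qquad\text{for every }j .
\end{equation}

\paragraph{(II) Balancing each action.}
Suppose $j$ is the test point. Let $G_j(a)$ be the probability that the algorithm plays $a$, and let $F_j(a)$ be the probability that it plays $a$ and fails. Then
\[
G_j(a)=\frac{\alpha n\one\{b_j=a\}+D_j(a)_+}{\alpha n+T_j},\qquad
F_j(a)=\frac{\alpha n\,m_j\one\{b_j=a\}}{\alpha n+T_j+1}.
\]
By \eqref{eq:sandwich} and \eqref{eq:loo},
\[
\alpha\sum_jG_j(a)\ge\theta\Bigl(\alpha\,|\{j:b_j=a\}|+D(a)\Bigr)=\theta\sum_{j:\,b_j=a}m_j\ge\sum_jF_j(a).
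\]
Sum over the finitely many $a\in S\cap\{b_1,\dots,b_{n+1}\}$ and take expectations. By exchangeability, every index $j$ contributes the same amount as $j=n+1$. Dividing by $n+1$ gives \eqref{eq:valid}. \qed

\subsubsection{Proof of Theorem~\ref{thm:half}}

Since $m_i-\alpha\le(1-\alpha)m_i$, we have $T\le(1-\alpha)\sum_{i\le n}m_i$. Thus $\E[T]\le(1-\alpha)\beta n$. The variable $T$ is independent of $v_{n+1}$, so Jensen's inequality gives
\[
\E[\nu]=\val_P(\pi)\,\E\Bigl[\frac{\alpha n}{\alpha n+T+1}\Bigr]\ge\val_P(\pi)\,\frac{\alpha n}{\alpha n+(1-\alpha)\beta n+1}.
\]
If $\beta\le\alpha$ and $n\ge1/\alpha^2$, the last fraction is at least $1/2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:barrier}}

Let $X$ be uniform on $\{1,\dots,K\}$, and let $M\sim\mathrm{Bernoulli}(\alpha)$ be independent of it. Set $Y=y_0$ if $M=1$ and $Y=y_X$ otherwise. The policy $(a_X,1)$ shows that $\OPT(P)=1$.

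Fix a valid procedure, and use the notation of Appendix~\ref{app:main} with $S_j=\{a_j\}$. The proof of Lemma~\ref{lem:window} applies unchanged. It needs only that $M$ is a function of $(X,Y)$, is $\mathrm{Bernoulli}(\alpha)$ independently of $X$, and makes every positive certificate fail when it equals one. Take $k=1$ and $H=\{0\}$. Since $\PP(N_X\ge1)\le\alpha n/K$,
\[
(1-\alpha)\,\PP(A=a_X)\le r_0+\frac{\alpha n}K .
\]
The failure probability is $\alpha(1-r_0)+(1-\alpha)\PP(I=1,A\ne a_X)$, and it is at most $\alpha$. Hence
\[
(1-\alpha)\,\PP(I=1,A\ne a_X)\le\alpha r_0 .
\]
Adding the two inequalities gives $(1-\alpha)(1-r_0)\le(1+\alpha)r_0+\alpha n/K$, that is, $2r_0\ge1-\alpha-\alpha n/K$. The claim follows from $\E[\nu]\le1-r_0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

We first specify the choices in Algorithm~\ref{alg:pool}. We then bound the utility of a general pooling rule, and finally control the two terms in that bound.

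\paragraph{(I) Measurability and validity.}
Suppose that $b$ $\eps$-serves $(a,\mu)$ with margin $\delta$. Take actions $b^{(m)}\in\cA_0$ with $u(b^{(m)},\cdot)\to u(b,\cdot)$ pointwise. For any $\delta'>\delta$, the reverse Fatou lemma gives
\[
\limsup_m\ \mu\bigl(u(b^{(m)},\cdot)<u(a,\cdot)-\delta'\bigr)\le\mu\bigl(u(b,\cdot)<u(a,\cdot)-\delta\bigr).
\]
So for a rational $\delta'$ slightly above $\delta$, every $b^{(m)}$ with $m$ large also $\eps$-serves $(a,\mu)$ with margin $\delta'$. Hence, whenever a merge is possible, it is possible with $b\in\cA_0$ and rational margins.

We take the first mergeable pair in the random order, and the first admissible action and margins in a fixed enumeration. These rules are measurable and give symmetric proposals. Validity follows from Theorem~\ref{thm:valid}.

\paragraph{(II) The utility of a pooling rule.}

\begin{lemma}\label{lem:utility}
Let the data be i.i.d.\ from $P$, and draw $(a_i,\nu_i)\sim\pi(\cdot\mid X_i)$ independently. Suppose that clusters $C$, actions $b_i$ constant on each cluster, and margins $\delta_i\ge0$ are computed symmetrically from $a_1,\dots,a_{n+1}$ and independent randomness. Let
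\[
t_i=\alpha^{-1}\mu_{a_i}\bigl(u(b_i,\cdot)<u(a_i,\cdot)-\delta_i\bigr),\qquad C^-=C\setminus\{n+1\}.
\]
Then Algorithm~\ref{alg:replay} with proposals $(b_i,(\nu_i-\delta_i)_+)$ satisfies
\[
\val_P(\pi)-\E[\nu]\le\E[\delta_{n+1}+t_{n+1}]+\frac{\E\sum_C\sqrt{|C^-|}}{2\sqrt\alpha\,n}+\frac1{\alpha n}+\frac\Delta\alpha .
\]
\end{lemma}

\begin{proof}
Given the data and proposals, the algorithm departs from the test proposal with probability at most $(T+1)/(\alpha n)$. Therefore
\begin{equation}\label{eq:loss}
\val_P(\pi)-\E[\nu]\le\E[\delta_{n+1}]+\frac{\E[T]+1}{\alpha n}.
\end{equation}
Let $\mathcal G$ be generated by $a_1,\dots,a_{n+1}$ and the independent randomness. The clusters, the $b_i$ and the $\delta_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the pairs $(\nu_i,Y_i)$ are independent, and each has its conditional distribution given $a_i$. We have $m_i\le f_i+g_i$, where
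\[
f_i=\one\{u(a_i,Y_i)<\nu_i\},\qquad g_i=\one\{u(b_i,Y_i)<u(a_i,Y_i)-\delta_i\}.
\]
Let $p_i=\E[f_i\mid\mathcal G]$ and $f_i'=f_i\cdot\alpha/\max\{\alpha,p_i\}$. Given $\mathcal G$, the variables $f_i'\in[0,1]$ are independent, with mean and variance at most $\alpha$. Moreover,
\[
\E[f_i-f_i'\mid\mathcal G]=(p_i-\alpha)_+,\qquad
\E[g_i\mid\mathcal G]\le\alpha t_i+\mathrm{TV}(\mu_{a_i},P_{Y\mid A=a_i}).
\]
The points with a given proposed action form a union of clusters. By subadditivity of the positive part,
\[
T\le\sum_C\Bigl(\sum_{i\in C^-}(m_i-\alpha)\Bigr)_+
\le\sum_{i\le n}(g_i+f_i-f_i')+\sum_C\Bigl(\sum_{i\in C^-}\bigl(f_i'-\E[f_i'\mid\mathcal G]\bigr)\Bigr)_+ .
\]
The positive part of a centered variable has mean at most half its standard deviation. Using symmetry for the first sum,
\[
\E[T]\le\alpha n\,\E[t_{n+1}]+n\Delta+\frac{\sqrt\alpha}2\,\E\sum_C\sqrt{|C^-|}.
\]
Substituting into \eqref{eq:loss} proves the lemma.
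\end{proof}

\paragraph{(III) The accumulated substitution cost.}
Track $\delta_i+t_i$ through Algorithm~\ref{alg:pool}. Initially it is zero. Suppose a cluster $C$ moves from $b_C$ to $b$ with margin $\delta_C$. If $u(b,y)<u(a_i,y)-\delta_i-\delta_C$, then
\[
u(b_C,y)<u(a_i,y)-\delta_i\qquad\text{or}\qquad u(b,y)<u(b_C,y)-\delta_C .
\]
So $\sum_{i\in C}(\delta_i+t_i)$ increases by at most
\[
|C|\Bigl(\delta_C+\alpha^{-1}\mu_C\bigl(u(b,\cdot)<u(b_C,\cdot)-\delta_C\bigr)\Bigr)<|C|\,\eps .
\]
Each point takes part in at most $L$ merges. At the end, $\sum_i(\delta_i+t_i)\le(n+1)L\eps$. By symmetry, $\E[\delta_{n+1}+t_{n+1}]\le L\eps$.

\paragraph{(IV) The cluster sizes.}
For $\ell<L$, the final clusters of size $2^\ell$ have pairwise $\eps$-conflicting demands, since otherwise the loop would have continued. So there are at most $W(\eps)\le\alpha n\eps^2$ of them. There are at most $(n+1)2^{-L}$ clusters of size $2^L$. Since $1\le\sqrt\alpha\,\eps\,2^{L/2}\le\sqrt2$,
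\[
\sum_C\sqrt{|C|}\le\alpha n\eps^2\,\frac{2^{L/2}}{\sqrt2-1}+2n\,2^{-L/2}\le6\sqrt\alpha\,n\eps .
\]
Also $1/(\alpha n)\le\eps^2\le\eps$, because $1\le W(\eps)\le\alpha n\eps^2$. Lemma~\ref{lem:utility} bounds the loss by $(L+4)\eps+\Delta/\alpha$. The theorem follows from $L\le1+\log_2(1/(\alpha\eps^2))$. \qed

\subsubsection{Proof of Remark~\ref{rem:mondrian}}

Let $n_b^+$ and $M_b^+$ be the counts for action $b$ over all $n+1$ points. A failing point with proposed action $b$, when treated as the test point, is certified with probability at most $\alpha n_b^+/M_b^+$. In the notation of the proof of Theorem~\ref{thm:valid}, this gives $\sum_jF_j(b)\le\alpha n_b^+=\alpha\sum_jG_j(b)$. Validity follows as before.

Any point with proposed action $b$ has its certificate withheld with probability at most $(M_b^++1-\alpha n_b^+)_+/(\alpha n_b^+)$. The average of these bounds over all points is at most $(T^++c)/(\alpha(n+1))$, where $c$ is the number of clusters. The proof of Lemma~\ref{lem:utility} bounds $\E[T^+]$, with $n+1$ in place of $n$ and $C$ in place of $C^-$. By step (IV),
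\[
c\le LW(\eps)+(n+1)2^{-L}\le(L+1)\,\alpha(n+1)\eps^2 .
\]
The total loss is therefore at most $(2L+4)\eps+\Delta/\alpha$. \qed

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\subsubsection{Proof of Proposition~\ref{prop:lip}}

Every action is at distance less than $\eps$ from some member of a maximal $\eps$-separated set. By the Lipschitz property, that member $\eps$-serves every demand for the action. Hence $W(\eps)\le\cN(\eps)$.

Conversely, let $a_1,\dots,a_K$ be $2\eps$-separated. Pair $a_j$ with the point mass at the label $(1-\mathrm{dist}(\cdot,a_j))_+$. For $\eps\le1$, an action $b$ $\eps$-serves this demand only if $\mathrm{dist}(b,a_j)<\eps$. These demands conflict pairwise, so $W(\eps)\ge\cN(2\eps)$.

Assumption~\ref{ass:offset} holds with $y\oplus c=[y+c]_0^1$, so $R_n\ge\eps_n/18$. For the upper bound we may assume $\eps_n<1$. Take $\eps\in(\eps_n,1]$, so that $\cN(2\eps)\le W(\eps)<\alpha n\eps^2$. Round each $a_i$ to the nearest point of a fixed maximal $2\eps$-separated set, breaking ties in a fixed order. Cluster by the rounded action, and set $\delta_i=2\eps$. Then $t_i=0$, and by the Cauchy--Schwarz inequality,
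\[
\sum_C\sqrt{|C^-|}\le\sqrt{\cN(2\eps)\,n}\le\sqrt\alpha\,n\eps .
\]
Lemma~\ref{lem:utility} with $\Delta=0$ gives $R_n\le2\eps+\eps/2+\eps^2\le4\eps$. Let $\eps\downarrow\eps_n$.

For item 1, place the $K$ actions at mutual distance $2$. Then every utility is Lipschitz, and $W(\eps)=K$ for $\eps\le1$.

For item 2, $\cN(\eps)=(\lfloor1/\eps\rfloor+1)^d$ lies between $\eps^{-d}$ and $(2/\eps)^d$ for $\eps\le1$. Hence $\eps_n$ is within a factor $2$ of $(\alpha n)^{-1/(d+2)}$.

For item 3, Hoeffding's inequality shows that a ball of radius $1/4$ contains at most a fraction $e^{-d/8}$ of the cube. Thus $W(1/8)\ge\cN(1/4)\ge e^{d/8}$, and $\eps_n\ge1/8$ whenever $\alpha n\le64e^{d/8}$. \qed

\subsubsection{Proof of Proposition~\ref{prop:log}}

Classify the lists $a$ by the value of $\min\{\lfloor\log_2|a|\rfloor,\lceil1/\gamma\rceil\}$. Lists in the last class have zero utility, so any action serves their demands. If $a$ and $a'$ lie together in another class, then $|a\cup a'|\le3\min\{|a|,|a'|\}$. Their union serves both demands at cost at most $\gamma\log_23<2\gamma$. Hence $W(2\gamma)\le\lceil1/\gamma\rceil+1$, and $\eps_n\le2\gamma$ for large $n$.

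For the lower bound, take $\eps=\frac\gamma2\log_2\frac1\gamma$ and an integer $K\ge\alpha n$. For $j\le K$, pair the list $\{j\}$ with the point mass at $j$. An action $b$ $\eps$-serves demand $j$ only if $j\in b$ and $|b|<2^{\eps/\gamma}=\gamma^{-1/2}$. We have $\eps\gamma^{-1/2}=\sqrt\gamma\log_2(1/\sqrt\gamma)\le1$. So \eqref{eq:general} applies with $k\le1/\eps$ and $\sigma\le1$. It gives $R_n\ge3\eps/52\ge\frac\gamma{36}\log_2\frac1\gamma$. \qed

\end{document}
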